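# A 2/3-Approximation of the Maximum Weight Rainbow Branching Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic 2/3-approximation algorithm for finding a maximum weight branching with at most one edge of each color in an edge-colored directed graph. The problem generalizes the maximum asymmetric traveling salesman problem, and the best guarantee previously known for it was 1/2. The algorithm also works when the colors are replaced by any gammoid, given by a flow network. The analysis is tight: the integrality gap of the natural linear programming relaxation is exactly 3/2.

**Keywords and phrases** approximation algorithm, branching, matroid intersection, maximum asymmetric traveling salesman problem

## 1 Introduction

We consider the maximum weight rainbow branching problem. An instance is a directed graph $G=(V,E)$, without loops but possibly with parallel edges, in which every edge $e$ has a color and a rational weight $w(e)\ge 0$. A *branching* is a set of edges that contains no directed cycle and enters each node at most once. It is *rainbow* if its edges have distinct colors, and we look for a rainbow branching of maximum weight. If each edge $(i,j)$ has color $i$, the rainbow branchings are the sets of node disjoint paths. These are the objects from which tours are built in the maximum asymmetric traveling salesman problem (MAX ATSP).

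Our question comes from the $\frac23$-approximation algorithm for MAX ATSP of Paluch, Elbassioni and van Zuylen [10]. They cut each edge $(i,j)$ into a head and a tail. In their matching instance, the heads at $j$ compete for a node $\mathrm{in}_j$, and the tails at $i$ compete for a node $\mathrm{out}_i$. Does the guarantee survive if the tails are detached from the graph and made to compete in arbitrary groups? This is the rainbow branching problem, and we show that the answer is yes.

To our knowledge, the best previous guarantee is $\frac12$. It follows from the algorithm of Linhares, Olver, Swamy and Zenklusen [7] for the weighted intersection of three matroids; local search gives $\frac12-\varepsilon$ [6]. Even when only edges that leave the same node compete, the recent guarantee of Bai, Bérczi and Siemelink for "properly out-colored" branchings is $\frac12$ [1, Theorem 3.4]. We obtain $\frac23$ for arbitrary colorings. The same holds for quotas on the colors, for nested quotas, and for every other constraint that can be expressed by routing the tails in a network. The guarantee is relative to a linear program, and it is best possible for the natural relaxation.

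For MAX ATSP itself, the ratio $\frac23$ was first reached by Kaplan, Lewenstein, Shafrir and Sviridenko [5]. A preprint of Paluch [9] gives $\frac7{10}$, and we do not improve on this special case. The existence of spanning rainbow branchings is studied in [2].

Our approach is as follows. If we allow cycles, the problem becomes a bipartite matching problem, and breaking the cycles afterwards costs more than a third of the weight only on 2-cycles. The half-edges of [10] no longer remove this obstacle. Take $m$ disjoint 2-cycles, all of whose edges have the same color and weight one. Choosing both heads in each 2-cycle uses no tail and has weight $m$, whereas the optimum is one. We therefore start, as Kaplan et al. [5] do, from a multigraph that has twice the weight of a fractional optimum and contains no 2-cycle twice. On this multigraph the constraint on the tails can be replaced by disjoint pairs of conflicting edges.

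In [5], the two edges of a pair leave the same node. Here they can be anywhere in the graph, and the main step is a decomposition lemma that allows this: we find six conflict-free branchings that cover every edge exactly twice. Its proof removes two edges at a time and pairs their former partners with each other. The removed edges can then be put back so that they avoid any one other edge of our choice. We use this choice to break cycles. The observation that an edge lies on no cycle of its class if the class does not enter its tail is also used in [9].

## 2 From Detached Tails to Paired Edges

We first describe the constraints that we allow. To keep the two graphs apart, $G$ has nodes and edges, and a network has vertices and arcs.

▶ **Definition 1.** A *network* for $G$ is a directed graph $N$ with nonnegative integer arc capacities, a source $s$, and a vertex $\tau(e)\ne s$ for each $e\in E$. A vector $x\in\mathbb R_{\ge0}^E$ is *routable* if $N$ has a flow within the capacities whose net inflow at each vertex $t\ne s$ is $\sum_{e:\tau(e)=t}x(e)$. A set of edges is routable if its incidence vector is.

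Subsets of routable sets are routable, by flow decomposition. The matroids that arise in this way are the gammoids (see [11]). For rainbow branchings, $N$ has an arc of capacity one from $s$ to each color, and $\tau(e)$ is the color of $e$. Larger capacities give quotas, and a tree gives nested quotas.

Let $E_{ij}$ be the set of edges from $i$ to $j$. Let $\mathrm{LP}$ be the maximum of $\sum_e w(e)x(e)$ over all routable vectors $x$ that satisfy

$$\sum_{i\ne j}x(E_{ij})\le 1\quad\text{for all } j,\qquad\qquad x(E_{ij})+x(E_{ji})\le 1\quad\text{for all } i\ne j. \tag{1}$$

With flow variables for $N$, this is a linear program of polynomial size. Every routable branching is a feasible solution.

▶ **Definition 2.** A *paired graph* is a directed multigraph $H$ without loops, together with a collection of disjoint pairs of its edges, such that

(i) at most two edges enter each node;

(ii) at most three edges join any two nodes, counting both directions.

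The two edges of a pair are *partners*. An edge without a partner is *single*. A set of edges is *admissible* if it contains no pair.

▶ **Lemma 3.** *We can find in polynomial time a paired graph $H$, made of copies of edges of $G$, such that $w(H)\ge 2\,\mathrm{LP}$ and every admissible branching of $H$ is a routable branching of $G$.*

**Proof.** Let $x$ be an optimal solution of the linear program. We double the capacities of $N$ and add a sink, a vertex $\mathrm{in}_j$ for each node $j$, and a vertex $\mathrm{head}_{ij}$ for all $i\ne j$. We also add the following arcs:

- for each $e\in E_{ij}$, an arc from $\tau(e)$ to $\mathrm{head}_{ij}$, of capacity two and weight $w(e)$;
- an arc from $\mathrm{head}_{ij}$ to $\mathrm{in}_j$, of capacity one if $x(E_{ij})\le\frac12$ and of capacity two otherwise;
- an arc from $\mathrm{in}_j$ to the sink, of capacity two.

Only arcs of the first kind have nonzero weight. The vector $2x$ extends to a flow from $s$ to the sink of weight $2\,\mathrm{LP}$. The capacities are integers, so we can compute an integral flow of at least this weight. Let $H$ contain one copy of $e$ for each unit of flow on the arc of $e$. Then (i) holds. Property (ii) holds because, by (1), one of $x(E_{ij})$ and $x(E_{ji})$ is at most $\frac12$.

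It remains to choose the pairs. Restrict the flow to $N$. For each edge $e$ of $H$, add a new leaf and an arc from $\tau(e)$ to this leaf that carries one unit. Call the resulting flow $\varphi$. Every vertex of $N$ other than $s$ is incident to an even number of arcs on which $\varphi$ is odd. Ignoring directions, we can therefore partition these arcs into closed trails and trails whose ends are leaves or $s$. Two edges of $H$ become partners if their leaves are the two ends of a trail.

Let $B$ be an admissible branching of $H$. It contains at most one copy of each edge, so it is a branching of $G$. Each trail contains at most one leaf that belongs to an edge of $B$. We traverse every trail, ending at this leaf if there is one. Starting from $\varphi/2$, we add $\frac12$ on the arcs traversed forwards and subtract $\frac12$ on the arcs traversed backwards. This preserves flow conservation. It also rounds each value to a neighboring integer, so the new flow is nonnegative and respects the original capacities. It delivers one unit to the leaf of every edge of $B$, and hence $B$ is routable. ◀

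## 3 Covering a Paired Graph Twice with Six Branchings

A *labeling* of a paired graph assigns to each edge $e$ a set $L(e)$ of two labels from $\{1,\dots,6\}$, so that partners get disjoint sets. We say that edges *avoid* each other if their sets are disjoint. A labeling is *good* if edges that enter the same node avoid each other, and no label occurs on all edges of a directed cycle. In a good labeling, the edges that carry a given label form an admissible branching.

Our basic operation is to *remove* two edges $e$ and $f$. We delete them, and if both had partners outside $\{e,f\}$, we make these two edges partners of each other. Otherwise, an edge that loses its partner becomes single.

▶ **Lemma 4.** *Let $H'$ be obtained from $H$ by removing $e$ and $f$, and let $g$ be an edge of $H'$. Every labeling of $H'$ extends to a labeling of $H$ in which $e$, $f$ and $g$ avoid each other.*

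**Proof.** Let $R$ consist of the four labels outside $L(g)$. Let $X$ and $Y$ be the label sets of the former partners of $e$ and of $f$, respectively, where a set is empty if there is no such edge in $H'$. By the definition of removal, $X\cap Y=\emptyset$. Thus $Y\cap R\subseteq R\setminus X$, and $|Y\cap R|\le 2\le|R\setminus X|$. Choose a two-element set $L(e)$ with $Y\cap R\subseteq L(e)\subseteq R\setminus X$, and let $L(f)=R\setminus L(e)$. ◀

We say that $e$ and $f$ are removed *with guard* $g$. We may also remove just one edge, or use no guard, by treating the missing edge as a single dummy edge. A sequence of removals is always undone in reverse order, so a guard only has to be present at the time of its own removal step.

▶ **Lemma 5.** *Given a paired graph $H$, we can construct in polynomial time six admissible branchings such that every edge of $H$ is in exactly two of them.*

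**Proof.** We construct a good labeling by induction on the number of edges. If there are no edges, there is nothing to do. Otherwise we use the first of the following cases that applies. Each case makes one recursive call, on a paired graph with fewer edges.

**Case 1.** *Some node $v$ has an entering edge and at most one leaving edge.*

Remove the edges that enter $v$, with the leaving edge as guard if there is one. Label the rest by induction and apply Lemma 4. A cycle through $v$ contains both a removed edge and the guard, so the labeling is good.

If Case 1 does not apply, each node that has an entering edge has at least two leaving edges. By (i) and a count of the edges, every node that is not isolated then has exactly two entering and two leaving edges. Let $K$ be a weakly connected component that has an edge. By (ii), it has at least three nodes.

**Case 2.** *$K$ has two parallel edges, say from $u$ to $v$.*

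Let $g$ and $h$ be the edges that leave $v$. By (ii), we may assume that $h$ does not enter $u$. Remove the edges that enter $v$ with guard $g$, and then the edges that enter $u$ with guard $h$. Label the rest by induction and undo the removals. A cycle through $u$ or $v$ passes through both of them and contains $g$ or $h$. It therefore contains two edges that avoid each other.

From now on, $K$ has no parallel edges. Call two edges of $K$ *neighbors* if they enter the same node or are partners, and call the connected components of this relation *strings*. Along a string, the two kinds of neighbors alternate, and every edge has a neighbor of the first kind. So a string is a path or a cycle with an even number of members. Taking every second member divides it into two *sides*. Only the two ends of a path can have partners outside $K$, and these ends are on opposite sides. A 2-cycle of $K$ is *split* if its edges are on opposite sides of the same string.

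**Case 3.** *Every 2-cycle of $K$ is split.* This includes the case that $K$ has no 2-cycle.

Delete $K$. Whenever both ends of a string had partners outside $K$, pair these partners with each other. Label the rest by induction.

For each string, divide the six labels into two triples, one for each side, so that the triple of each end is disjoint from the labels of its outside partner. This is possible because the outside partners avoid each other. Temporarily give every edge of $K$ the triple of its side. Now partners have disjoint sets, and so do edges that enter the same node and edges that form a 2-cycle.

Call $(\ell,C)$ a *violation* if $C$ is a directed cycle of $K$ whose edges all carry label $\ell$. Every violation involves at least three edges. Cycles with the same label are disjoint, so every edge is involved in at most three violations. By Hall's theorem, we can assign to each violation $(\ell,C)$ an edge of $C$, using no edge twice. Delete $\ell$ from this edge, and delete an arbitrary label from each edge of $K$ that was not assigned. The result is a good labeling.

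Two kinds of components need separate treatment. A *ring* is obtained from an undirected cycle of length at least three by replacing each edge by a 2-cycle. The *square* is a directed cycle of length four together with a 2-cycle on each of its two diagonals.

**Case 4.** *$K$ is the ring on three nodes or the square.*

Since Case 3 does not apply, some 2-cycle $p=(j,i)$, $q=(i,j)$ is not split. Let $a$ and $b$ be the other edges that enter $i$ and $j$, respectively. We will arrange that $L(a)=L(b)$.

- In the ring, let $u$ be the third node, so that $a=(u,i)$ and $b=(u,j)$. Remove the edges that enter $u$ with guard $a$.
- In the square, let the 4-cycle be $i\to v\to j\to u\to i$, so that $a=(u,i)$ and $b=(v,j)$. Remove the edges that enter $v$ with guard $(v,u)$, and then the edges that enter $u$ with guard $a$.

Each of these steps removes two edges from opposite sides of a string. It therefore remains true that two partners in $K$ are on opposite sides of one of the original strings. So $a$ and $b$ are not partners now, for otherwise $p$ and $q$ would be on opposite sides of a string too.

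Dissolve every pair contained in $\{a,b,p,q\}$. Remove $p$ and $q$ with guard $a$, and then delete $a$ and $b$. Their partners, if any, are outside $K$ and become single. Label the rest by induction. These partners carry at most four labels together, so we can give $a$ and $b$ the same two of the remaining labels. Now undo the removals. The edges $p$ and $q$ avoid each other, $a$ and $b$, so the dissolved pairs are respected. Edges that enter the same node avoid each other as well.

We check the cycles other than $p,q$. In the ring, each of them contains an edge that enters $u$ and one of $a,b$, and these avoid each other. In the square, each of them contains $a$, $(v,u)$ or $b$. The first two are guards and avoid the edge that precedes them. The edge $b$ is followed by $p$ or by $(j,u)$, and it avoids both because $L(b)=L(a)$.

**Case 5.** *$K$ is a ring on at least four nodes.*

List its edges cyclically as $c_0,\dots,c_{m-1}$, so that consecutive edges alternately enter the same node and form a 2-cycle. Here $m\ge8$ is even. Apart from the 2-cycles, $K$ has just two directed cycles, formed by the even edges and by the odd edges. It suffices to ensure that

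(∗) cyclically consecutive edges avoid each other, some two even edges avoid each other, and some two odd edges avoid each other.

Suppose first that every edge of $K$ has a partner in $K$. We label the rest of $H$ by induction and treat $K$ on its own. Let $Q$ be the undirected graph on $c_0,\dots,c_{m-1}$ in which consecutive edges and partners are adjacent. We properly color $Q$ with the three sets $\{1,2\},\{3,4\},\{5,6\}$.

- If two even edges are partners, then so are two odd edges, and every proper coloring satisfies (∗). One exists by Brooks' theorem: a connected graph of maximum degree at most three, other than the complete graph on four vertices, can be 3-colored in polynomial time [8].
- Otherwise $Q$ is bipartite. Give the first color to the even edges and the second to the odd edges. There are at least four odd edges, so one of them is not adjacent to $c_0$. Recolor this edge and $c_0$ with the third color.

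Now suppose that some edge has no partner in $K$. Since (∗) is invariant under shifting the indices, we may assume that it is $c_0$. Let $o$ be its partner outside $K$, if it has one. We adapt the usual way of coloring a cycle from lists of size two [4], by letting $c_1$ copy the labels of $o$.

Delete $c_0$, so that $o$ becomes single. Then remove, in this order,

- $c_{m-1},c_{m-2},\dots,c_7$, one at a time, each $c_t$ with guard $c_{t-1}$;
- $c_5$ and $c_6$ with guard $c_4$;
- $c_4$ with guard $c_3$;
- $c_2$ and $c_3$ with guard $c_1$.

These steps leave $o$ single. If $o$ exists, delete $c_1$ and pair the current partner of $c_1$, if any, with $o$. Label the rest by induction and set $L(c_1)=L(o)$. If $o$ does not exist, remove $c_1$ without a guard and label the rest by induction.

In both cases, undo the removals. Finally, give $c_0$ two labels outside $L(c_1)\cup L(c_{m-1})$. Then $c_0$ also avoids $o$. Consecutive edges avoid each other, $c_4$ avoids $c_6$, and $c_1$ avoids $c_3$. So (∗) holds.

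**Case 6.** *None of the previous cases applies.*

Join two nodes of $K$ if they lie on a 2-cycle. The resulting undirected graph has an edge and has maximum degree at most two. It has no cycle, since $K$ is not a ring. Among its components with at least one edge, choose a shortest path $v_0,\dots,v_k$ and call it the *chain*.

Besides the 2-cycles of the chain, an edge $a$ enters $v_0$ and an edge $g$ leaves $v_0$. Likewise, an edge $b$ enters $v_k$ and an edge $h$ leaves $v_k$. None of these is on a 2-cycle. In particular, we cannot have both $a=h$ and $b=g$. Reversing the numbering if necessary, we assume that $a\ne h$, so that $h$ enters a node outside the chain.

For $t=k,\dots,1$, remove the edges that enter $v_t$ with guard $(v_t,v_{t-1})$. Then remove the edges that enter $v_0$ with guard $h$. If $b\ne g$, each of $a,b,g,h$ has one endpoint outside the chain. In that case we also take two shortcuts: we let $g$ start where $a$ started, and we let $h$ start where $b$ started. Call the result $H'$.

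We claim that $H'$ is a paired graph. Property (i) is clear. There are no loops, because neither $a,g$ nor $b,h$ was a 2-cycle. Suppose that four edges of $H'$ join two nodes $y$ and $y'$, necessarily two in each direction. As $K$ had no parallel edges, one direction contains $g$, the other contains $h$, and the remaining two edges are a 2-cycle of $K$. We may thus assume that in $K$ we had

$$a=(y,v_0),\qquad g=(v_0,y'),\qquad b=(y',v_k),\qquad h=(v_k,y).$$

Then $y$ and $y'$ lie on no other 2-cycle. By the choice of the chain, $k=1$, and so $K$ is the square. This is impossible, and the claim follows.

Label $H'$ by induction, restore $g$ and $h$, and undo the removals. Edges that enter the same node avoid each other. Suppose that some label occurs on all edges of a cycle $C$ of $H$. By the choice of the guards, $C$ contains no edge $(v_t,v_{t-1})$, and it does not contain both $a$ and $h$. If $b=g$, it follows that $C$ does not meet the chain. If $b\ne g$, it can meet the chain only in the consecutive edges $a,g$ or in the consecutive edges $b,h$. In either case, $C$ or its shortcut is a cycle of $H'$ with a common label, a contradiction.

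All steps take polynomial time, and the six labels give the six branchings. ◀

One cannot ask instead for three admissible branchings that cover each edge once. In the ring on three nodes, pair the edges that leave the same node. An admissible branching then uses only one of the two directed triangles, so four branchings are needed.

▶ **Corollary 6.** *Given $G$, $w$ and a network for $G$, we can deterministically find in polynomial time a routable branching of weight at least $\frac23\,\mathrm{LP}$. In particular, the maximum weight rainbow branching problem has a $\frac23$-approximation algorithm.*

**Proof.** Apply Lemma 5 to the paired graph of Lemma 3. The six branchings are routable, and their total weight is $2w(H)\ge4\,\mathrm{LP}$. We return the heaviest one. ◀

A tour on at least three nodes satisfies (1). Coloring each edge by the node that it leaves, we therefore recover the guarantee of [5, 10] for MAX ATSP.

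We finish with the integrality gap, which we can determine for a larger class of constraints. A matroid is *strongly base orderable* if for any two bases $B_1,B_2$ there is a bijection $\pi:B_1\to B_2$ such that $(B_1\setminus X)\cup\pi(X)$ is a base for every $X\subseteq B_1$. All gammoids have this property [11]. For a matroid $M$ on $E$, let $P(M)$ be the convex hull of its independent sets. The *natural relaxation* maximizes $w$ over the intersection of $P(M)$ with the convex hull of the branchings.

▶ **Corollary 7.** *If $M$ is strongly base orderable, some branching that is independent in $M$ has at least $\frac23$ of the value of the natural relaxation. The constant is best possible, already for rainbow branchings with unit weights.*

**Proof.** Let $x$ be an optimal solution of the relaxation. It satisfies (1). Let $P'$ consist of the vectors $z\ge0$ that have $\sum_i z(E_{ij})\le2$ for all $j$, and $z(E_{ij})\le1$ whenever $x(E_{ij})\le\frac12$. These constraints form a laminar family, so $P'$ is an integral polymatroid. So is $2P(M)$, and both contain $2x$.

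The intersection of two integral polymatroids has integral vertices [3]. It therefore contains an integral vector $z$ of at least twice the weight of $x$. By the matroid partition theorem [11], an integral vector in $2P(M)$ is the sum of the incidence vectors of two independent sets. Let $I_1,I_2$ be such sets for $z$, extend them to bases $B_1,B_2$, and let $\pi$ be as above.

Let $H$ be the disjoint union of $I_1$ and $I_2$, and pair $e\in I_1$ with $\pi(e)$ whenever $\pi(e)\in I_2$. This is a paired graph because $z\in P'$. An admissible set whose part in $I_2$ is $J$ is contained in the base $(B_1\setminus\pi^{-1}(J))\cup J$, so it is independent. The heaviest branching from Lemma 5 is as required.

For tightness, take the edges $(1,2),(2,1),(3,2)$, where the last two have the same color and the first has another. No two of them form a rainbow branching. Giving each of them the value $\frac12$ is feasible for the relaxation, since $\{(1,2)\}$ and $\{(2,1),(3,2)\}$ are branchings. This solution has value $\frac32$. ◀

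The heads cannot be detached as well. Take two disjoint 2-cycles $\{a,b\}$ and $\{c,d\}$ with unit weights. Group the heads as $\{a,c\},\{b,d\}$ and the tails as $\{a,d\},\{b,c\}$. An acyclic set that uses each group at most once has at most one edge, whereas the all-$\frac12$ vector is a fractional solution of value two. We do not know whether Corollaries 6 and 7 extend to all matroids.
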